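\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Short proofs for two-phase scheduling\\ with a processing time oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single machine has to execute $n$ jobs, each either short or long, so as to
minimize the sum of completion times. The lengths are hidden, and a test of
unit duration reveals the length of one job. Dufoss\'e, D\"urr, Nadal,
Trystram and V\'asquez studied deterministic \emph{two-phase strategies},
which test some jobs, execute the others untested, and keep the tested long
jobs for the end. They computed the two-phase strategy of smallest competitive
ratio with $O(n^2)$ arithmetic operations in the non-adaptive model and
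$O(n^3)$ in the adaptive model, and found the limit of the non-adaptive ratio.

We give short self-contained proofs of these three results. The proofs also
lower the adaptive bound to $O(n^2\log^2 n)$, and show that the best two-phase
ratio has the same limit in both models. The restriction to two-phase
strategies cannot be dropped: an example refutes the conjecture that they are
always optimal.
\end{abstract}

\section{Introduction}

A scheduler who does not know the lengths of the jobs can sometimes pay to
learn them. When the payment is machine time, every measurement delays all the
jobs that are still waiting, and the scheduler has to decide when the
information is no longer worth its price.

This question belongs to \emph{optimization under explorable uncertainty}, a
line of work that goes back to Kahan~\cite{kahan}. Levi, Magnanti and
Shaposhnik~\cite{levi} brought it to scheduling, with job parameters drawn
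from a known distribution. In the adversarial model of D\"urr, Erlebach, Megow
and Mei\ss ner~\cite{demm} a test may also shorten the job, and in the model
of Dogeas, Erlebach and Liang~\cite{del} every job has to be tested.

The present paper is about the model of Dufoss\'e, D\"urr, Nadal, Trystram and
V\'asquez~\cite{oracle}, where tests are optional, provide only information,
and distinguish between two known lengths. The closest later work is that of
Rozho\v{n}~\cite{rozhon}. He gives a randomized, asymptotically
instance-optimal algorithm for such tests and bounded lengths, which is a
different question from the deterministic game of~\cite{oracle}. We know of no
proofs of the theorems of~\cite{oracle} other than the original ones.

\section{Our Contribution}

An example shows the bookkeeping used throughout. Three jobs $A,B,C$ have
lengths $5,5,1$. An algorithm tests $A$, finds it long and sets it aside. It
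then executes $B$ and $C$ untested, and finally $A$. The cost is $6+7+12=25$,
against an optimum of $1+6+11=18$. The difference is $3+4$: the test delayed
three jobs, and one long job was executed before one short job. We always work
with this difference, which is a much shorter expression than the cost.

Theorems~\ref{thm:nonadaptive}, \ref{thm:limit} and~\ref{thm:adaptive} below
contain the theorems with the same numbers in~\cite{oracle}. Like those, they
concern two-phase strategies.

For the non-adaptive model, the $O(n^2)$ algorithm is the evaluation of one
min-max formula. The limit of the ratio is derived in~\cite{oracle} with
computer algebra, by optimizing one variable after another and then verifying
five feasibility conditions. We expand a quadratic function at its saddle
point and read off both bounds from the resulting identity. The lower bound
holds for adaptive two-phase strategies too.

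For the adaptive model, the $O(n^3)$ procedure of~\cite{oracle} repeatedly
improves a path along the boundary of a growing tableau of marked cells. We
need no structure of paths or of marked regions. One table decides whether a
given ratio is achievable, and binary search finds the optimal ratio exactly,
in time $O(n^2\log^2 n)$. That binary search might help was suggested in the
conclusion of~\cite{oracle}. We also replace the three dominance lemmas
of~\cite{oracle}, and their induction over the game tree, by one adversary
argument for the adaptive model.

Theorem~3 of~\cite{oracle} is stated under the conjecture that, for all
parameters and in both models, some optimal algorithm is two-phase. Our proofs
do not use this conjecture, and Section~\ref{sec:counter} shows that it is
false.

From~\cite{oracle} we take the notions of rank, test cost and stop ratio, the
max-min view of the adaptive game, and the function $G$ of
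Section~\ref{sec:nonadaptive} (up to sign) with its critical point. Counting
completion times by pairs of jobs is standard, see for
example~\cite{mpt,rozhon}. Running many binary searches together is an idea
from Megiddo's parametric search~\cite{megiddo}. Everything we use is proved
below.

\section{Problem settings}

There are $n$ jobs, each \emph{short} (length $p$) or \emph{long} (length
$p+x$), where $p,x>0$ are known. They run on one machine without preemption or
idle time. Since the jobs are indistinguishable, a deterministic algorithm may
as well handle them in index order. It either tests the next job ($T$), which
takes one time unit, or executes it untested ($E$). An adversary makes the job
short (letter $p$) or long (letter $x$). The \emph{cost} is the sum of
completion times. With $\ell$ long jobs and full information, the optimal cost
is
\[
  \OPT(\ell)=p\binom{n+1}{2}+x\binom{\ell+1}{2}.
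\]
The \emph{competitive ratio} of an algorithm is the largest quotient of its
cost by the optimal cost. An \emph{equilibrium schedule} is one that results
from optimal play on both sides.

As in the game defined in~\cite[Section~3]{oracle}, algorithms are
\emph{postponing} unless we say otherwise: a tested short job is executed at
once, and tested long jobs are executed last. An algorithm is \emph{two-phase}
if it never tests after executing an untested job. Running times count
arithmetic operations, comparisons, roundings and square roots at unit cost,
again as in~\cite{oracle}.

\subsection*{Rank and regret}

The \emph{rank} of a test is the number of jobs that are unfinished when it is
made. An \emph{inversion} is a pair of a long and a short job in which the
long one is executed first. The \emph{regret} of a schedule is its cost minus
the optimal cost. Every schedule, postponing or not, satisfies
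\begin{equation}\label{eq:regret}
  \text{regret}=(\text{total rank of the tests})
  +x\cdot(\text{number of inversions}).
\end{equation}
Indeed, each test contributes its rank to the cost, each job its own length,
and each pair of jobs the length of the one executed first. The optimum makes
no test and puts the shorter job first in every pair.

\subsection*{Two algorithmic models}

The only decision of a two-phase algorithm is when to stop testing. In the
\emph{non-adaptive model} the number of tests is fixed in advance. In the
\emph{adaptive model} it may depend on the answers.

The answers to the first $a$ tests form a word $w\in\{p,x\}^a$. Let $c$ and
$d$ count its short and long answers, and let $m=n-a$. The \emph{test cost}
$e$ of $w$ is the total rank of these tests, an integer between $0$ and $n^2$.
The rank of a test is $n$ minus the number of earlier short answers, so
\begin{equation}\label{eq:testcost}
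  e\le an-\binom c2,\qquad\text{with equality for } w=x^dp^c .
\end{equation}
Suppose that the algorithm stops testing after $w$, and that $b$ of the $m$
remaining jobs are long. There are at most $b(m-b)$ inversions, with equality
when the long jobs come first. By~\eqref{eq:regret}, the largest ratio the
adversary can now reach is $1+R(w)$, where
\begin{equation}\label{eq:stop}
  R(w)=R(c,d,e)=\max_{b\in\{0,\dots,m\}}\frac{e+xb(m-b)}{\OPT(d+b)} .
\end{equation}
We call $R(w)$ the \emph{stop value}; it is the stop ratio of~\cite{oracle}
minus one. It is increasing in~$e$.

\begin{lemma}\label{lem:stop}
The stop value $R(c,d,e)$ and a maximizer $b$ can be computed in constant time.
\end{lemma}
\begin{proof}
For real $b\in[0,m]$, the fraction in~\eqref{eq:stop} is a quotient $f/g$ of
quadratics with $g>0$. The cubic terms of $f'g-fg'$ cancel, so $f/g$ is
constant or has at most two critical points. It suffices to try $0$, $m$, and
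the floors and ceilings of these points.
\end{proof}

\section{Dominance properties}

In the adaptive model it is dominant to stop at a fixed threshold. Counting
the empty word and $v$ itself among the prefixes of $v$, let
\begin{equation}\label{eq:value}
  R^*=\max_{v\in\{p,x\}^n}\ \min_{w\text{ prefix of }v}R(w).
\end{equation}

\begin{lemma}\label{lem:value}
The best competitive ratio of an adaptive two-phase algorithm is $1+R^*$. It
is achieved by testing until the stop value is at most $R^*$.
\end{lemma}
\begin{proof}
Every word of length $n$ has a prefix of stop value at most $R^*$, so this
rule guarantees $1+R^*$. Conversely, if the tests are answered by a maximizer
$v$ of~\eqref{eq:value}, then the stop value is at least $R^*$ wherever the
algorithm stops.
\end{proof}

The next lemma justifies the postponing rule in the adaptive model. A reader
who takes the rule as part of the game can skip it.

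\begin{lemma}\label{lem:postponing}
An adaptive two-phase algorithm has competitive ratio at least $1+R^*$ even if
it may execute its tested jobs at arbitrary times.
\end{lemma}
\begin{proof}
Answer the tests by a maximizer $v$ of~\eqref{eq:value}, up to the first
prefix $w$ after which the algorithm makes no more tests or for which
$d\ge(x-1)\lfloor m/2\rfloor$. Let $b$ be a maximizer in $R(w)$ and let
$s=m-b$. The numerator in~\eqref{eq:stop} is symmetric in $b$ and $s$, so we
may assume $b\le s$. If $d\ge1$, the inequality failed one test earlier, so
$d-1<(x-1)\lceil m/2\rceil$. Hence
\begin{equation}\label{eq:few}
  d\ge 1\quad\Longrightarrow\quad x>1\ \text{ and }\ d-1<(x-1)s .
\end{equation}
Complete the instance with $s$ short and $b$ long jobs as follows. Answer
further tests by short jobs while any are left, say $t\le s$ times. Then
present the $b$ long jobs, and then the other $s-t$ short jobs. It suffices to
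show that the regret is at least $e+xbs$, for then the ratio is at least
$1+R(w)\ge1+R^*$. In~\eqref{eq:regret} we count only the tests of $w$ and
these $t$ tests.

For a postponing schedule, the tests of $w$ contribute $e$. If $t>0$ then
$d\ge(x-1)b$ by the choice of $w$, so each of the $t$ further tests has rank
at least $d+b\ge xb$. The untested jobs form $b(s-t)$ inversions. The total is
at least $e+xbs$.

Moving tested jobs cannot lower this count. Delaying a short job only raises
ranks. Suppose that one of the $d$ long jobs of $w$ is executed ahead of $k$
short jobs. Its inversions add $xk$, and it saves at most $k$ on tests of
short jobs. If it also precedes a counted test of a long job, it saves at most
$d-1$ more, but then $k\ge s$. By~\eqref{eq:few}, the balance is non-negative
in both cases.
\end{proof}

For the non-adaptive model and finite $n$ we keep the postponing rule as part
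of the game, which is the setting of Theorem~1 of~\cite{oracle}. We make no
claim about other placements of tested jobs in that case.

\section{Non-adaptive algorithms}
\label{sec:nonadaptive}

\begin{theorem}\label{thm:nonadaptive}
In the non-adaptive model, an optimal two-phase strategy and its equilibrium
schedule can be computed in time $O(n^2)$.
\end{theorem}
\begin{proof}
Since $R$ is increasing in $e$, inequality~\eqref{eq:testcost} shows that the
optimal ratio is
\[
  1+\min_{0\le a\le n}\ \max_{c+d=a}R\Bigl(c,\,d,\,an-\tbinom c2\Bigr).
\]
By Lemma~\ref{lem:stop} this takes time $O(n^2)$ to evaluate. The optimal
$a,c,d,b$ give the strategy $T^aE^{n-a}$ and the schedule
$(Tx)^d(Tp)^c(Ex)^b(Ep)^{n-a-b}$.
\end{proof}

\begin{theorem}\label{thm:limit}
Fix $p,x>0$ and let $n\to\infty$. In both the non-adaptive and the adaptive
model, the best competitive ratio of a two-phase strategy is $1+\rho+O(1/n)$,
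where
\[
  1+\rho=
  \begin{cases}
    \sqrt{1+x/p} & \text{if } x<2+1/p,\\[1ex]
    1+\dfrac{x^2-px-1+\sqrt{\Delta'}}{2px^2} & \text{if } x\ge 2+1/p,
  \end{cases}
\]
and $\Delta'=8p(x-1)x^2+(1+px-x^2)^2$. (For $x=0$ the ratio is trivially $1$.)
\end{theorem}
\begin{proof}
In this proof all counts are fractions of $n$. For $c,d,b,s\ge0$ with sum $1$,
write $a=c+d$ and $\ell=d+b$. By~\eqref{eq:regret} and~\eqref{eq:testcost},
the schedule $(Tx)^{dn}(Tp)^{cn}(Ex)^{bn}(Ep)^{sn}$ has ratio $1+\phi+O(1/n)$,
uniformly on this simplex, where
\[
  \phi=\frac{2a-c^2+2xbs}{p+x\ell^2}.
\]
Since $p>0$, the function $\phi$ is Lipschitz, and rounding the counts changes
it by $O(1/n)$. It therefore suffices to find $a^*,d^*\in[0,1]$ such that
\begin{enumerate}
\item[(A)] $\phi\le\rho$ at every point of the simplex with $a=a^*$;
\item[(B)] for every $a\in[0,1]$, some point of the simplex with this $a$ and
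with $d=\min\{a,d^*\}$ has $\phi\ge\rho$.
\end{enumerate}
Indeed, by (A) and the previous proof, testing $\lfloor a^*n\rfloor$ jobs
achieves the claimed ratio non-adaptively. By (B), the word consisting of
$\lfloor d^*n\rfloor$ long answers followed by short answers gives
$R^*\ge\rho-O(1/n)$, which is a lower bound in both models.

The sign of $\phi-\rho$ is the sign of the quadratic
\[
  G=2a-c^2+2xbs-\rho\,(p+x\ell^2).
\]

\subsection{Case $x<2+1/p$}

Here $x=p\rho(2+\rho)$, so the case assumption forces $p\rho<1$. Take
$a^*=d^*=0$. Both (A) and (B) then concern points with $d=0$, where, writing
$m=1-a$,
\[
  G=(1-p\rho)(1-m^2)-p\rho\,\bigl(m-(2+\rho)b\bigr)^2 .
\]
Setting $m=1$ gives (A), and choosing $b=m/(2+\rho)$ gives (B).

\subsection{Case $x\ge2+1/p$}

Here $\rho$ is the positive root of $q(t)=px^2t^2+(1+px-x^2)t-2(x-1)$. Since
$q(0)<0$ and $q(x-2)=x(x-1)^2\bigl(p(x-2)-1\bigr)\ge0$, we have $\rho\le x-2$.
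Hence the point
\[
  (c^*,d^*,b^*,s^*)=
  \frac{\bigl(\rho x(x-1),\ x-2-\rho,\ 1+\rho,\ 1+\rho x\bigr)}{x(1+\rho x)}
\]
lies in the simplex. Put $a^*=c^*+d^*$ and $\ell^*=d^*+b^*$, and observe that
\[
  xs^*=1,\qquad xb^*=1-c^*,\qquad \rho x\ell^*=c^* .
\]
So at this point
\[
  G=(2-c^*)\Bigl(1-\frac1x\Bigr)-p\rho=-\frac{q(\rho)}{x(1+\rho x)}=0,
\]
and the four partial derivatives of $G$, namely $2-2c$, $2-2\rho x\ell$,
$2xs-2\rho x\ell$ and $2xb$, are all equal to $2-2c^*$. On the hyperplane
$c+d+b+s=1$, the Taylor expansion of $G$ thus has only its quadratic part:
\begin{equation}\label{eq:saddle}
  G=-(c-c^*)^2+2x(b-b^*)(s-s^*)-\rho x(\ell-\ell^*)^2 .
\end{equation}

If $a=a^*$, then $s-s^*=-(b-b^*)$ and no term of~\eqref{eq:saddle} is
positive. This is (A).

For (B) choose $b=(1-c)/x$ and $s=1-a-b$. Suppose first that $a\ge d^*$, so
that $d=d^*$. With $\delta=b-b^*$ we have $c-c^*=-x\delta$,
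$s-s^*=(x-1)\delta$ and $\ell-\ell^*=\delta$, and~\eqref{eq:saddle} becomes
\[
  G=x(x-2-\rho)\,\delta^2\ge0 .
\]
For $a\le d^*$ we have $c=0$ and $b=1/x$. Then
$G=2-2/x-\rho\bigl(p+x(a+1/x)^2\bigr)$ is decreasing in $a$, so it is at least
its non-negative value at $a=d^*$. Finally, if our choice has $s<0$, replace
$(b,s)$ by $(0,1-a)$. This returns to the simplex and only increases $G$.
\end{proof}

\section{Adaptive model}

\begin{theorem}\label{thm:adaptive}
In the adaptive model, an optimal two-phase strategy and its equilibrium
schedule can be computed in time $O(n^2\log^2n)$. The strategy then takes
constant time per decision against any adversary.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:stop} and~\ref{lem:value}, the strategy only needs the
number $R^*$.

We first compare a given number $r$ with $R^*$ in time $O(n^2)$. Call a word
\emph{alive} if all its prefixes have stop value larger than $r$. Thus $r<R^*$
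if and only if some word of length $n$ is alive. Let $M(c,d)$ be the largest
test cost of an alive word with $c$ short and $d$ long answers, or $-\infty$
if there is none. Fill in this table in order of increasing $c+d\le n$. The
largest test cost obtained at $(c,d)$ by adding one answer to an alive word is
\[
  e=\max\bigl\{M(c-1,d)+n-c+1,\ \ M(c,d-1)+n-c\bigr\},
\]
and at $(0,0)$ we take $e=0$. As $R$ is increasing in $e$, we have $M(c,d)=e$
if $e$ is finite and $R(c,d,e)>r$, and $M(c,d)=-\infty$ otherwise.

Being a stop value, $R^*$ occurs in one of the $O(n^2)$ increasing lists
\[
  R(c,d,0),\ R(c,d,1),\ \dots,\ R(c,d,n^2)\qquad(c+d\le n),
\]
whose entries we compute on demand. In each list we find the first entry that
is at least $R^*$, if any, by binary search. The smallest entry found is $R^*$.

We run these searches side by side, in $O(\log n)$ rounds. In one round, each
search asks whether one of its entries is below $R^*$. Sort the $O(n^2)$
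entries asked about, and locate $R^*$ among them by binary search, using
$O(\log n)$ tables. This answers all questions of the round in time
$O(n^2\log n)$, which gives the claimed total.

For the equilibrium schedule, fill in one more table with ``at least $R^*$''
in place of ``larger than $r$'', and trace back a maximizer
of~\eqref{eq:value}. The algorithm stops at its first prefix of stop value
$R^*$, and Lemma~\ref{lem:stop} gives the number of untested long jobs.
\end{proof}

Whenever some optimal algorithm is two-phase, postponing or not, this strategy
is optimal among all algorithms by Lemma~\ref{lem:postponing}. This gives
Theorem~3 of~\cite{oracle}.

To profit from mistakes of the adversary, the procedure can be restarted from
any word of answers. With $m\ge2$ jobs left there are $O(m^2)$ cells, and the
test costs at each cell lie in an interval of length $m^2$. The restart thus
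takes time $O(m^2\log^2m)$.

\section{A counterexample}
\label{sec:counter}

A job executed before the tests does not have to wait for them, and this can
outweigh the risk that the job is long. A similar effect is exploited in a
different testing model by the algorithm UTE of~\cite{demm} and its variant
in~\cite{rozhon}. Here it refutes Conjecture~1 of~\cite{oracle}, which had
been checked experimentally for $n\le10$, in both models.

\begin{theorem}\label{thm:counter}
Let $p=3000$, $x=3$ and $n=18k$ for an integer $k\ge1$. The non-adaptive
strategy $E^kT^{7k}E^{10k}$ has a smaller competitive ratio than every
two-phase algorithm, adaptive or not. The gap does not tend to $0$ as
$k\to\infty$.
\end{theorem}
\begin{proof}
With $N=\binom{n+1}2$, the optimal cost lies between $3000N$ and $3003N$.

For the word $x^{n-m}$ and $b=\lfloor m/2\rfloor$, the numerator
in~\eqref{eq:stop} is
\[
  n(n-m)+3\lfloor m^2/4\rfloor\ \ge\ 216k^2+\tfrac34\bigl((m-12k)^2-1\bigr).
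\]
Being an integer, it is at least $216k^2$. Taking $v=x^n$ in~\eqref{eq:value}
gives $R^*\ge216k^2/(3003N)$.

Now suppose that $E^kT^{7k}E^{10k}$ receives $c$ short answers. Its tests have
total rank at most $7k\cdot17k-\binom c2$. At most $kc$ inversions involve a
tested job, and at most $(11k)^2/4$ involve two untested jobs. Since
$3kc-\binom c2=\sum_{i=0}^{c-1}(3k-i)\le\binom{3k+1}2\le6k^2$, the regret is
at most
\[
  119k^2+6k^2+\tfrac34\cdot121k^2=215.75\,k^2 .
\]
The claims follow from $215.75/3000<216/3003$ and $k^2/N\to1/162$.
\end{proof}

\section{Conclusion}

The best two-phase strategies are determined by the stop
value~\eqref{eq:stop}, and their asymptotic ratio is the same in both models.
By Theorem~\ref{thm:counter}, this is not always the optimal ratio over all
deterministic strategies. We leave open what that ratio is, and whether
adaptivity improves it in the limit.

\begin{thebibliography}{9}

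\bibitem{del}
K.~Dogeas, T.~Erlebach and Y.-C.~Liang.
Scheduling with obligatory tests.
arXiv:2406.16734, 2024.

\bibitem{oracle}
F.~Dufoss\'e, C.~D\"urr, N.~Nadal, D.~Trystram and \'O.~C.~V\'asquez.
Scheduling with a processing time oracle.
\emph{Applied Mathematical Modelling}, 104:701--720, 2022.
Statements are numbered as in arXiv:2005.03394.

\bibitem{demm}
C.~D\"urr, T.~Erlebach, N.~Megow and J.~Mei\ss ner.
An adversarial model for scheduling with testing.
\emph{Algorithmica}, 82:3630--3675, 2020.

\bibitem{kahan}
S.~Kahan.
A model for data in motion.
In \emph{Proceedings of the 23rd ACM Symposium on Theory of Computing}, 1991.

\bibitem{levi}
R.~Levi, T.~Magnanti and Y.~Shaposhnik.
Scheduling with testing.
\emph{Management Science}, 65(2):776--793, 2019.

\bibitem{megiddo}
N.~Megiddo.
Applying parallel computation algorithms in the design of serial algorithms.
\emph{Journal of the ACM}, 30(4):852--865, 1983.

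\bibitem{mpt}
R.~Motwani, S.~Phillips and E.~Torng.
Nonclairvoyant scheduling.
\emph{Theoretical Computer Science}, 130(1):17--47, 1994.

\bibitem{rozhon}
V.~Rozho\v{n}.
Test or run? Scheduling jobs of unknown length.
arXiv:2608.30911, 2026.

\end{thebibliography}

\end{document}
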